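# On the Quantum and Deterministic Acceleration of Row–Column Algorithms for Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study algorithms for discrete optimal transport (OT) that, like the Greenkhorn algorithm, inspect one row or column of the cost matrix per iteration. For distributions with at most $n$ atoms and tolerance $\varepsilon$, Lin, Ho and Jordan give bounds of $\widetilde{\mathcal O}(n^{4/3}/\varepsilon)$ such iterations and $\widetilde{\mathcal O}(n^{7/3}/\varepsilon)$ arithmetic operations. We present an algorithm that needs only $n\,\mathrm{polylog}(n/\varepsilon)$ iterations. On a quantum computer it runs in time $n^{3/2+o(1)}$ for every inverse-polynomial $\varepsilon$, which is optimal up to the factor $n^{o(1)}$. This improves on the quantum bounds $\widetilde{\mathcal O}(n^{3/2}/\varepsilon^3)$ for OT and $\widetilde{\mathcal O}(n^{11/6})$ for exact assignment, both of which count only queries. On a classical computer the algorithm is deterministic and uses $n^2\,\mathrm{polylog}(n/\varepsilon)$ operations.

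## 1 Introduction

Optimal transport compares two probability distributions through the cheapest way of moving one onto the other. When each distribution has at most $n$ atoms, the input contains $n^2$ costs, yet some optimal plan uses fewer than $2n$ of them. The computational question is how quickly those few entries can be found. Throughout, costs lie in $[0,1]$ and $\varepsilon$ is the additive error.

The most widely used methods rest on entropic regularization [14]. The Sinkhorn algorithm and its greedy variant, the Greenkhorn algorithm, need $\widetilde{\mathcal O}(n^2/\varepsilon^2)$ operations [2, 15, 21]. Lin, Ho and Jordan [20, Theorems 5.2–5.4] state the bound $\widetilde{\mathcal O}(n^{7/3}/\varepsilon)$ for accelerated hybrids of both. Their hybrid Greenkhorn algorithm makes $\widetilde{\mathcal O}(n^{4/3}/\varepsilon)$ iterations, each concerning one row or column. (Their later article [21] has $\widetilde{\mathcal O}(n^{7/3}/\varepsilon^{4/3})$ operations. We compare with the stronger figure and use neither.) Jambulapati et al. [17] obtain $\widetilde{\mathcal O}(n^2/\varepsilon)$ deterministically.

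Network flow methods reach high accuracy. Van den Brand et al. [8] give a randomized algorithm with $\widetilde{\mathcal O}(n^2)$ operations. The best deterministic bound we know of is $n^{2+o(1)}$ [7, 12], although $\widetilde{\mathcal O}(n^2)$ is known for bipartite matching without costs [5].

A quantum algorithm can avoid reading the whole matrix. Building on quantum matrix scaling [3], Augustino et al. [4] compute a sparse plan with $\widetilde{\mathcal O}(n^{3/2}/\varepsilon^3)$ queries, which is no gain once $\varepsilon\le n^{-1/6}$. They also show that, for a small constant $\varepsilon$, a sparse plan requires $\Omega(n^{3/2}/\log n)$ quantum queries or $\Omega(n^2/\log^2n)$ classical ones. For exact problems, $\widetilde{\mathcal O}(n^{3/2})$ queries suffice for bipartite matching without costs [6], and $\widetilde{\mathcal O}(n^{11/6})$ queries are reported for the assignment problem [22]. These bounds do not count the computation between queries.

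Our contributions are as follows.

1. We introduce the *Scankhorn algorithm*, which finds an $\varepsilon$-approximate plan in $\widetilde{\mathcal O}(n)$ iterations, each scanning one row or column. It has a deterministic implementation with $\widetilde{\mathcal O}(n^2)$ arithmetic operations (Theorem 3.7). Both bounds improve on [20] by a factor $n^{1/3}/\varepsilon$ and are optimal, up to logarithms.

2. We implement the same algorithm in quantum time $n^{3/2+o(1)}$ for every inverse-polynomial $\varepsilon$ (Theorem 4.4). This matches the lower bound of [4] up to $n^{o(1)}$. It also solves the assignment problem with polynomially bounded integer costs exactly (Corollary 4.5).

Scankhorn shares its access pattern with Greenkhorn, but it does not scale a matrix. It maintains a sparse flow and searches the matrix for entries to add. The difficulty is to know which line to search, since one new entry can move all the dual prices. We attach to every row and column a random walk along arcs of the flow. When two walks are likely to end at the same vertex, the difference of the two prices is stable, and the corresponding entry need not be read again. An entropy argument shows that few arcs are needed to make this hold for every entry that matters.

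Several ingredients are borrowed. Descent along minimum-ratio cycles is due to Chen et al. [13], and its use under arc insertions to [9, 12]. The entropy of repeatedly averaged distributions is the potential of Khandekar et al. [18] for the cut-matching game. Our bound on links is the girth argument for greedy spanners [1]. Quantum search for violated constraints appears in [6]. What is new is the coupling of the walks to the penalty weights, which bounds the number of scans. We have not optimized the powers of the logarithms, which are very large, and we make no claim about practical performance.

**Organization.** Section 2 formulates OT as a penalized flow problem. Section 3 presents Scankhorn and its deterministic complexity, and Section 4 gives the quantum implementation. Section 5 concludes, and Appendix A contains the deferred proofs.

**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta^n$ for the probability simplex, and $\mathrm{TV}(p,p')=\frac12\|p-p'\|_1$. The notation $\widetilde{\mathcal O}$ hides fixed powers of $\log(n/\varepsilon)$. A *circulation* is a real vector on the arcs with zero net outflow at every vertex. Walks may traverse arcs in either direction.

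## 2 Problem Setup

### 2.1 Penalized flow formulation

Let $n\ge2$, $r,l\in\Delta^n$, $C\in[0,1]^{n\times n}$ and $\varepsilon\in(0,1)$. General nonnegative costs are handled by replacing $\varepsilon$ with $\varepsilon/\|C\|_\infty$. The OT problem is

$$\mathrm{OPT}=\min\{\langle C,X\rangle:\ X\mathbf 1=r,\ X^\top\mathbf 1=l,\ X\ge0\}.$$

A feasible $X$ is a *plan*. It is *$\varepsilon$-approximate* if $\langle C,X\rangle\le\mathrm{OPT}+\varepsilon$. It is *basic* if its support is a forest, in which case it has fewer than $2n$ nonzero entries.

Let $V$ consist of the $n$ rows and the $n$ columns, and let $o$ be an extra vertex. An arc from row $i$ to column $j$ has cost $C_{ij}$. The *hub arcs* $v\to o$ and $o\to v$ have cost $2$. A *flow* is a positive vector $x$ on a multiset $E$ of such arcs, with net outflow $r_i$ at row $i$, $-l_j$ at column $j$, and $0$ at $o$. Its cost is $c^\top x$.

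Fix an integer $L\ge2$ such that

$$2^L\ge nL^{110}/\varepsilon. \tag{1}$$

This forces $L>1000$, and $L=\mathcal O(\log(n/\varepsilon))$ is possible. Set

$$\theta=L^{-3},\quad h=L^{11},\quad B=L^{13},\quad \kappa=L^{-39},\quad \zeta=L^{-40}/20,\quad q=L^{84},\quad W=nL^{98}.$$

Given $\mu>0$ and *weights* $f_e>0$, we use the potential

$$\Psi=\frac{c^\top x-\mathrm{OPT}}{\mu}+\sum_{e\in E}\frac{f_e}{x_e}.$$

Each arc has a stored value $\bar x_e$ of its flow, and to *refresh* $e$ is to set $\bar x_e=x_e$. Define

$$g_e=\frac{c_e}{\mu}-\frac{f_e}{\bar x_e^2},\qquad \lambda_e=\frac1{\bar x_e}+\frac{f_e}{\bar x_e^2},\qquad \|y\|_\lambda=\sum_e\lambda_e|y_e|.$$

A weight will change only when its arc is inserted or refreshed.

**Definition 2.1.** A *cycle solver* maintains $x$ while arcs are inserted. Each call has one of two outcomes.

- It declares the flow *centered*. This guarantees $g^\top y\ge-\kappa\|y\|_\lambda$ for every circulation $y$.
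- It makes a *step*, adding to $x$ a circulation $y$ with $g^\top y=-20\zeta^2$ and $\|y\|_\lambda\le\zeta$. It then refreshes a set of arcs that includes every $e$ with $\lambda_e|x_e-\bar x_e|>\zeta$.

The first $t$ steps must cause at most $Lt$ refreshes.

### 2.2 Some key properties

The first lemma is a sparse form of the rounding in [2]. Its proof is in Section A.1.

**Lemma 2.2.** *A flow $x$ can be converted, in $\mathcal O((|E|+n)\log n)$ operations, into a basic plan of cost at most $c^\top x$. In particular, $c^\top x\ge\mathrm{OPT}$.*

**Lemma 2.3.** *A step keeps $x$ positive and decreases $\Psi$ by at least $\zeta^2$. A refresh multiplies $\bar x_e$ by a factor in $[1-2\zeta,1+2\zeta]$.*

*Proof.* Every point $x'$ of the segment from $x$ to $x+y$ satisfies $|x'_e-\bar x_e|\le2\zeta/\lambda_e\le2\zeta\bar x_e$. This gives positivity and the last claim. It also gives

$$|\nabla_e\Psi(x')-g_e|\le\big((1-2\zeta)^{-2}-1\big)f_e/\bar x_e^2\le5\zeta\lambda_e.$$

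Hence $\Psi$ changes by at most $-20\zeta^2+5\zeta^2$. □

**Lemma 2.4.** *If the flow is centered, there are prices $\pi\in\mathbb R^{V\cup\{o\}}$ such that*

$$|\mu g_e-\pi_u+\pi_v|\le\kappa\mu\lambda_e\qquad\text{for all } e=(u\to v)\in E. \tag{2}$$

*If moreover the slacks $s_{ij}:=C_{ij}-\pi_i+\pi_j$ are nonnegative for all $n^2$ entries, then*

$$\frac{c^\top x-\mathrm{OPT}}\mu\le1.1\sum_e\frac{f_e}{x_e}+2\kappa|E|. \tag{3}$$

*Proof.* Give $e$ the length $\kappa\lambda_e+g_e$ and its reversal the length $\kappa\lambda_e-g_e$. There is no negative cycle, so shortest-path distances, multiplied by $-\mu$, satisfy (2).

If all slacks are nonnegative, then $\mathrm{OPT}\ge\sum_ir_i\pi_i-\sum_jl_j\pi_j=\sum_ex_e(\pi_u-\pi_v)$. Therefore

$$c^\top x-\mathrm{OPT}\le\sum_ex_e(c_e-\pi_u+\pi_v)\le\mu\sum_ex_e\left(\frac{(1+\kappa)f_e}{\bar x_e^2}+\frac\kappa{\bar x_e}\right).$$

Since $x_e\le(1+\zeta)\bar x_e$, inequality (3) follows. □

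The algorithm does not use the prices. In the analysis we fix one vector $\pi$ for each moment at which the flow is declared centered.

## 3 Scankhorn: A Row–Column Scanning Algorithm

In this section we describe a procedure that reduces a bound on the optimality gap by the factor $2/3$. Its pseudocode is Algorithm 1, and Algorithm 2 applies it repeatedly.

Besides the flow, the procedure keeps a set $Q\subseteq V$ of lines awaiting a scan. It also keeps a *table* $(k,a)$ for each *level* $k\in\{0,\dots,L\}$ and each $a\in[q]$. Informally, level $k$ ties together rows and columns whose slack is below $2^{-k}$.

**Trials.** A *trial* of entry $(i,j)$ in table $(k,a)$ inserts three new arcs $i\to j$, $j\to o$ and $o\to i$, each with flow, stored value and weight $\mu$. The weights of the two hub arcs never change. The arc $e=(i\to j)$ belongs to the table and is initially *young*. On insertion and after each refresh it obeys these rules.

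- **(R1)** If $e$ is young, double $f_e$ for as long as $f_e<2^k\mu$ and $f_e\le\bar x_e$. If now $f_e=2^k\mu$, then $e$ becomes *live*, and $i$ and $j$ are *mixed* in the table as described below.
- **(R2)** If $e$ is live and $\bar x_e<f_e/B$, set $f_e=\bar x_e$. The arc is now *broken* and no longer live.

If $e$ is still young when the flow is next declared centered, the trial *fails*. The rules no longer apply to failed or broken arcs, but these arcs stay in $E$.

**Versions and traces.** In each table every $v\in V$ has a current *version*, and old versions are kept. The initial version is a *leaf*. To *reset* $v$ is to give it a new leaf. Mixing $i$ and $j$ along $e$ gives each of them a new version, whose two *parents* are the previous versions of $i$ and $j$. A vertex is put in $Q$ whenever it receives a new version in any table.

The *trace* of a version moves to a uniformly random parent until it reaches a leaf. A move to a version of the other endpoint *crosses* $e$. The trace of the current version of $v$ thus defines a walk starting at $v$. Let $p_v$ be the law of its endpoint. Mixing replaces both $p_i$ and $p_j$ by $(p_i+p_j)/2$, and a reset makes $p_v$ the point mass at $v$.

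In each table we use three further quantities, the last two only for $v\notin Q$.

- $d_v$ is the probability that the trace of $v$ is *bad*, meaning that it makes more than $h$ moves or crosses a broken arc.
- $z_v$ is the probability that it is *stale*, meaning that one of its first $h$ moves crosses an arc refreshed since $v$ last left $Q$.
- $\bar z_v$ is the sum, over all refreshes since $v$ last left $Q$, of the probability that the trace crosses the refreshed arc. Thus $z_v\le\bar z_v$.

**Links and flags.** Each table has a *link graph* on its versions, initially without edges, and a *live graph* formed by its live arcs. Both are undirected, with unit lengths. We assume a deterministic routine that estimates distances in them from above, and finds shortest paths, within a factor $L$. Row $i$ and column $j$ are *linked* in a table if the estimated link distance between their current versions is at most $2L^2$.

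For a walk $P$ from $i$ to $j$, put

$$\hat s(P)=C_{ij}-\mu\sum_{e\in P}\pm g_e,$$

with the sign $+$ when $e$ is traversed forwards.

If $i$ and $j$ are linked in every table, the entry $(i,j)$ is not *flagged*. Otherwise its *witness* is the lexicographically first table $(k,a)$ in which they are not linked.

- If $k=0$, the entry is flagged.
- If $k\ge1$, let $P$ be the path from $i$ to $j$ found in the live graph of table $(k-1,1)$. The entry is flagged exactly when $\hat s(P)\le2^{-k}/2$.

Lemma 3.1 will show that $P$ exists and has at most $2hL$ arcs.

---

**Algorithm 1:** SCANKHORN$(C,r,l,X,G)$

**Input:** a basic $G$-approximate plan $X$, where $\varepsilon\le G\le1$.

Set $\mu=G/W$ and $Q=V$, and initialize the tables. For each $X_{ij}>0$, create arcs $i\to j$, $j\to o$, $o\to i$ with flows $X_{ij}+\mu$, $\mu$, $\mu$. Their stored values and their permanent weights equal these flows.

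**repeat**

- **Step 1:** Call the solver, applying (R1) and (R2), until the flow is centered.
- **Step 2:** Reset vertices and add vertices to $Q$ until, in every table, $d_v\le\theta/4$ for all $v$ and $z_v\le\theta/4$ for all $v\notin Q$. A reset is allowed only in a table where $d_v\ge\theta/8$. An addition without a reset is allowed only if $\bar z_v\ge\theta/8$ in some table.
- **Step 3:** If $Q=\emptyset$, stop. Otherwise choose $v\in Q$ and scan its row or column for a flagged entry. If there is none, remove $v$ from $Q$.
- **Step 4:** If a flagged entry $(i,j)$ was found, estimate $\mathrm{TV}(p_i,p_j)$ in its witness table to within $\theta$. If the estimate is at most $2\theta$, join the two current versions in that link graph. Otherwise start a trial of $(i,j)$ in that table.

**Output:** the plan obtained from $x$ by Lemma 2.2.

---

**Algorithm 2:** Approximating OT by SCANKHORN

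- **Step 1:** Let $X$ be the north-west corner plan for $(r,l)$, and let $G=1$.
- **Step 2:** While $G>\varepsilon$, set $X=\text{SCANKHORN}(C,r,l,X,G)$ and $G=2G/3$.

**Output:** $X$.

---

### 3.1 Technical lemmas

Fix an initial segment of a run of Algorithm 1. Let $t$, $T$, $b$, $A$ and $R$ count its solver steps, trials, broken arcs, mixings and resets, respectively. Let $S=2nq(L+1)\le4nL^{85}$ be the number of vertex–table pairs.

We first show that linked pairs are joined by short walks, and that such walks determine the slack.

**Lemma 3.1.** *Consider a table at the end of Step 2.*

1. *If $i$ and $j$ are linked, then $\mathrm{TV}(p_i,p_j)\le1/2$.*
2. *If $\mathrm{TV}(p_i,p_j)\le1/2$, then $i$ and $j$ are joined by a walk of at most $2h$ live arcs of the table. If also $i,j\notin Q$, the walk can be chosen so that none of its arcs has been refreshed since the later of their last departures from $Q$.*

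*Proof.* The law attached to a version never changes, and each link joins laws at distance at most $3\theta$. So linked vertices are at distance at most $2L^2\cdot3\theta\le1/2$.

For the second claim, couple the two traces so that their endpoints agree with probability at least $1/2$. The probability that one of them is bad is at most $\theta/2$. If $i,j\notin Q$, the same holds for stale traces. Take an outcome in which the endpoints agree and these events do not occur, and concatenate the two walks. □

**Lemma 3.2.** *Let $k\ge1$, and let $P$ be a walk from $i$ to $j$ with at most $2hL$ live arcs of level $k-1$. When the flow is centered,*

$$|\hat s(P)-s_{ij}|\le2^{-k}/16.$$

*If no arc of $P$ is refreshed between two centered moments, the two values of $s_{ij}$ differ by at most $2^{-k}/8$.*

*Proof.* Each arc of $P$ has $f_e=2^{k-1}\mu$ and $\bar x_e\ge f_e/B$, so $\mu\lambda_e\le4B^22^{-k}$. Summing (2) along $P$ bounds the error by $\kappa\cdot2hL\cdot4B^22^{-k}=(8/L)2^{-k}$. If no arc is refreshed, then $P$ stays live and $\hat s(P)$ does not change. □

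The next lemma is the reason for keeping $q$ tables per level.

**Lemma 3.3.** *At most $Lt/q$ trials fail.*

*Proof.* A trial of level $0$ succeeds at once, so consider a failed trial of $(i,j)$ at level $k\ge1$. When the entry was flagged, Lemma 3.2 gave $s_{ij}\le\frac9{16}2^{-k}$.

At the next centered moment the arc $e$ is young, so $\bar x_e<f_e\le2^{k-1}\mu$. Then $\lambda_e\le2f_e/\bar x_e^2$, and (2) gives

$$s_{ij}\ge(1-2\kappa)\frac{\mu f_e}{\bar x_e^2}\ge(1-2\kappa)\frac{\mu}{f_e}\ge2^{-k}.$$

The slack has therefore changed by more than $2^{-k}/8$.

When the entry was flagged, $i$ and $j$ were linked in all $q$ tables of level $k-1$. Lemma 3.1 gives a walk in each of them, and different tables share no arc. By Lemma 3.2, an arc of each walk was refreshed in between. Each failure thus accounts for $q$ refreshes in its own time interval, out of at most $Lt$ in total. □

**Lemma 3.4.** *We have $A\le h(S+b)$ and $R\le h(S+b)$. Step 2 makes at most $8L^4t$ additions to $Q$ without a reset.*

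*Proof.* For an arc $e$ of a table, let $m_e$ be the sum over $v$ of the probability that the trace of $v$ crosses $e$. This sum equals $1$ when $e$ becomes live. Later mixings preserve it and resets cannot increase it, so

$$m_e\le1. \tag{4}$$

A refresh therefore adds at most $1$ to the sum of all the $\bar z_v$. Each addition without a reset uses up at least $\theta/8$ of this sum, which proves the last claim.

Give a trace the score

$$(\text{number of moves})/h+(\text{number of broken arcs crossed}),$$

and let $Y$ be the sum of the expected scores over all vertex–table pairs. Initially $Y=0$. A mixing increases $Y$ by $2/h$, and a break increases it by at most $1$, by (4). A bad trace has score at least $1$, so a reset decreases $Y$ by at least $\theta/8$. Hence

$$R\le8L^3(b+2A/h). \tag{5}$$

Now sum the entropies $H(p_v)$ over all vertex–table pairs. The sum starts at $0$ and never exceeds $S\ln(2n)\le SL$. A reset decreases it by at most $L$.

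A trial starts only if $\mathrm{TV}(p_i,p_j)\ge\theta$, and the two laws do not change before the trial is decided. With $p=(p_i+p_j)/2$, Pinsker's inequality shows that a mixing increases the sum by

$$\mathrm{KL}(p_i\|p)+\mathrm{KL}(p_j\|p)\ge\mathrm{TV}(p_i,p_j)^2\ge\theta^2.$$

Consequently $\theta^2A\le L(S+R)$, and (5) yields

$$A\le L^7S+8L^{10}b+16A/L.$$

Thus $A\le h(S+b)$. Substituting in (5) gives $R\le24L^3(S+b)\le h(S+b)$. □

A break permits $h$ further mixings, each costing $\mathcal O(L)$ in potential, but it releases almost $B\gg hL$. This closes the count.

**Lemma 3.5.** *At all times,*

$$\Psi+\zeta^2t/2+b\le1.1\,W. \tag{6}$$

*Consequently $t\le L^{81}W$, $T\le2hW$ and $|E|\le7hW$, and there are at most $4hW$ versions. Moreover, every arc satisfies $\mu/(2B)\le f_e\le8$ and $f_e/(1.1W)\le x_e\le4$.*

*Proof.* Sending $\mu$ around $i\to j\to o\to i$ adds at most $5$ to the first term of $\Psi$, and the three new arcs add $3$ to the second. Initially, therefore, $\Psi\le W+16n$.

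The rules are applied when $\bar x_e=x_e$. So a doubling adds at most $1$, and a whole trial adds at most $L+8\le2L$. A break subtracts at least $B-1$. By Lemma 2.3,

$$\Psi\le W+16n+2LT-\zeta^2t-(B-1)b.$$

At most one trial is undecided, so Lemmas 3.3 and 3.4 give

$$T\le1+h(S+b)+Lt/q. \tag{7}$$

Our parameters satisfy

$$2L^2/q\le\zeta^2/2,\qquad B-1-2Lh\ge1,\qquad16n+2L+2LhS\le W/10,$$

and (6) follows.

Since $\Psi\ge0$ by Lemma 2.2, we get $t\le880L^{80}W$ and $S+b\le1.2W$. The other counts follow from (7), from $|E|\le6n+3T$, and from the fact that there are $S+2A+R$ versions.

No arc carries more than $1$ plus the total hub flow, so $x_e\le1+c^\top x\le2+\mu\Psi\le4$. Also $f_e/x_e\le\Psi$. Weights start in $[\mu,2]$ and are doubled only when they are at most $\bar x_e\le4$. A weight decreases only at a break, and by Lemma 2.3 its new value is at least $\mu/(2B)$. □

### 3.2 Main results

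We first bound the number of iterations.

**Theorem 3.6.** *Algorithm 1 stops after at most $nL^{184}$ iterations and returns a basic $(2G/3)$-approximate plan.*

*Proof.* Every iteration but the last starts a trial, adds a link, or removes a vertex from $Q$. There are at most $2hW$ trials.

A new link joins versions at link distance greater than $2L$, so each link graph has girth greater than $2L$. By Lemma 3.5 and (1), it has $\nu\le4hW\le2^L$ vertices. If it had more than $2\nu$ edges, it would contain a subgraph of minimum degree $3$. A ball of radius $L$ in that subgraph would have more than $2^L$ vertices, which is impossible. So there are at most $8hW$ links in all.

A vertex enters $Q$ through a new version or through Step 2. By Lemmas 3.4 and 3.5, this happens at most $4hW+8L^{85}W$ times. The number of iterations is therefore at most $L^{86}W=nL^{184}$.

We claim that on termination

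$$s_{ij}\ge0\qquad\text{for all } i,j. \tag{8}$$

Granting this, put $\delta=(c^\top x-\mathrm{OPT})/\mu$. Since $2\kappa|E|\le W/10$, inequalities (3) and (6) give

$$\delta\le1.1\,(1.1W-\delta)+W/10.$$

Hence $\delta\le2W/3$. As $\mu W=G$, Lemma 2.2 completes the proof.

**Proof of claim (8).** An arc of level $L$ could become live only with flow at least $2^{L-1}\mu$, which exceeds $4$ by (1). So the tables of level $L$ see no mixings and no links, and every entry always has a witness.

Fix $(i,j)$, and consider the later of the last departures of $i$ and $j$ from $Q$. The scan at that moment did not flag $(i,j)$. Its witness therefore had level $k\ge1$, and Lemma 3.2 gave $s_{ij}\ge\frac7{16}2^{-k}$. Also $i$ and $j$ were linked in table $(k-1,1)$, so $\mathrm{TV}(p_i,p_j)\le1/2$ there.

Neither vertex has received a new version since then, so this inequality still holds on termination. Lemma 3.1 provides a short live walk none of whose arcs has been refreshed since the scan. These arcs were already live at the scan, because the versions whose traces cross them already existed. By Lemma 3.2, the final slack is at least $(\frac7{16}-\frac18)2^{-k}>0$. □

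Algorithm 2 calls Algorithm 1 at most $\lceil\log_{3/2}(1/\varepsilon)\rceil$ times. This leads to our classical bound, proved in Section A.2.

**Theorem 3.7.** *For all $r,l\in\Delta^n$, $C\in[0,1]^{n\times n}$ and $\varepsilon\in(0,1)$, Algorithm 2 has a deterministic implementation that returns a basic $\varepsilon$-approximate plan after $n\log^{\mathcal O(1)}(n/\varepsilon)$ row or column scans and*

$$n^2\log^{\mathcal O(1)}(n/\varepsilon)$$

*arithmetic operations. It stores $n\log^{\mathcal O(1)}(n/\varepsilon)$ numbers besides the input.*

## 4 Quantum Scankhorn Algorithm

We now reduce the amortized cost of an iteration to $n^{1/2+o(1)}$. We use the quantum RAM model. A classical machine, with unit-cost arithmetic as above, runs quantum subroutines that can read the entries of $C$ and the classical memory in superposition. *Time* counts all classical operations, gates and reads.

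In this section $\varepsilon\ge n^{-\beta}$ for a constant $\beta$, and

$$L=\big\lceil\exp(\log^{0.995}n)\big\rceil=n^{o(1)}.$$

Condition (1) then holds for large $n$.

### 4.1 Technical lemmas

We use two deterministic data structures from the literature. In both statements, $M$ bounds the size of the graph and the number of operations. All numerical data, and the reciprocals of all lengths and parameters, are polynomially bounded in $M$. We write $\gamma=\exp(\mathcal O(\log^{167/168}M\log\log M))$.

**Proposition 4.1** (Chen et al. [12, Section 3]). *Given $\tau,\Gamma,\zeta>0$, one can implicitly maintain a flow on a graph with gradients $g$ and lengths $\lambda$, under arc insertions and changes of $(g_e,\lambda_e)$ on reported arcs, so that each call does one of the following.*

1. *It certifies that $g^\top y\ge-\gamma\tau\|y\|_\lambda$ for all circulations $y$.*
2. *It adds a circulation $y$ with $g^\top y=-\Gamma\le-\tau\|y\|_\lambda$. It then reports a set of arcs with their flows, including every arc whose flow has changed by more than $\zeta/\lambda_e$ since its insertion or last report.*

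*If $t$ circulations have been added, at most $\gamma t\Gamma/(\tau\zeta)$ arcs have been reported. The amortized time is $\gamma$ per arc, operation and report, including the final output of the flow.*

**Proposition 4.2** (Kyng et al. [19, Theorem 1.2 and Remark 4.2]). *In an undirected graph under edge insertions and deletions, $\gamma$-approximate distances can be maintained with initialization time $M\gamma$ and update time $\gamma$. A distance query takes worst-case time $\mathcal O(\log^2M)$, and a $\gamma$-approximate shortest path $P$ is returned in time $\mathcal O(|P|\log^2M)$.*

We also use two standard quantum routines [10]. Grover search finds a marked item among $N$, or reports that there is none, with $\mathcal O(\sqrt N)$ evaluations. Amplitude estimation approximates a marked fraction $a$ to within $\mathcal O(\sqrt a/K+K^{-2})$ with $K$ evaluations. With $\mathcal O(\log n)$ repetitions, each fails with probability at most $n^{-10}$.

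**Lemma 4.3.** *Suppose that Proposition 4.2, with $M=n^{1+o(1)}$, serves as the distance routine. Each of the following tasks takes time $n^{1/2+o(1)}$ and fails with probability at most $n^{-5}$.*

1. *Find an allowed reset or addition in Step 2, or verify that Step 2 may end.*
2. *Perform the scan in Step 3.*
3. *Compute the estimate in Step 4.*

*Proof.* Store the parents and the arc of every version. Store also the status and last refresh time of every arc, and the last time each vertex left $Q$. A string of $h$ bits determines the first $h$ moves of a trace. In time $n^{o(1)}$ we can then decide whether the trace is bad or stale, and find its endpoint if it has ended.

(1) Draw $\mathcal O(\theta^{-2}\log n)$ fresh random strings classically. By Hoeffding's inequality and a union bound, with probability $1-n^{-10}$ they estimate every $d_v$ and $z_v$ to within $\theta/16$. Apply Grover search to the $S=n^{1+o(1)}$ vertex–table pairs, looking for an estimate of at least $3\theta/16$. A pair that is found has $d_v\ge\theta/8$ or $\bar z_v\ge z_v\ge\theta/8$. If there is none, all these probabilities are at most $\theta/4$.

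(2) Whether an entry is flagged is a deterministic function of that entry and the memory. Evaluating it takes $q(L+1)$ distance queries and a sum along one path of at most $2hL$ arcs, hence time $n^{o(1)}$. The proof of Lemma 3.2 leaves room to round the summands to $\mathcal O(L)$ bits. Apply Grover search to the $n$ entries of the line.

(3) We follow Bravyi et al. [11]. Define $\tilde p_i$ and $\tilde p_j$ like $p_i$ and $p_j$, except that traces with more than $h$ moves end at a dummy symbol. This changes the distance by at most $d_i+d_j\le\theta/2$. With $p=(\tilde p_i+\tilde p_j)/2$,

$$\mathrm{TV}(\tilde p_i,\tilde p_j)=\mathbb E_{u\sim p}\left[\frac{|\tilde p_i(u)-\tilde p_j(u)|}{\tilde p_i(u)+\tilde p_j(u)}\right].$$

The points with $p(u)<\theta/(24n)$ have total mass at most $\theta/8$. At any other point, amplitude estimation over $\{0,1\}^h$ with $K=\mathcal O(\sqrt n\,\theta^{-3/2})$ gives both probabilities to within $\theta p(u)/32$. It therefore gives the ratio to within $\theta/8$. The ratio and its estimate always lie in $[0,1]$, so averaging over $\mathcal O(\theta^{-2}\log n)$ samples of $u$ adds an error of at most $\theta/4$. The errors sum to at most $\theta$. □

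### 4.2 Main results

**Theorem 4.4.** *Fix $\beta>0$. For all $r,l\in\Delta^n$, $C\in[0,1]^{n\times n}$ and $\varepsilon\in[n^{-\beta},1)$, Algorithm 2 has a quantum implementation that runs in time*

$$n^{3/2+o(1)}.$$

*With probability at least $1-1/n$, it lists the nonzero entries of a basic $\varepsilon$-approximate plan.*

The proof is in Section A.3. The lower bound of [4] applies to outputs of this size, so the exponent $3/2$ cannot be improved. In particular, inverse-polynomial accuracy costs only a factor $n^{o(1)}$ more than constant accuracy.

**Corollary 4.5.** *Suppose that the costs are integers in $[0,U]$ and the marginals are multiples of $1/D$, for integers $U,D\le n^{\mathcal O(1)}$. Then an exactly optimal plan can be found in quantum time $n^{3/2+o(1)}$, and deterministically in $n^2\log^{\mathcal O(1)}n$ operations. This includes the assignment problem.*

*Proof.* Apply Theorems 4.4 and 3.7 to $C/U$ with $\varepsilon=1/(2UD)$. The entries of a basic plan are multiples of $1/D$, and so is its cost. Some optimal plan is basic, so a basic plan within $1/(2D)$ of the optimum is optimal. □

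## 5 Conclusion

We have shown that $\widetilde{\mathcal O}(n)$ row and column scans suffice for OT, in place of the $\widetilde{\mathcal O}(n^{4/3}/\varepsilon)$ iterations of the hybrid Greenkhorn algorithm. The resulting complexity is $\widetilde{\mathcal O}(n^2)$ deterministically, and $n^{3/2+o(1)}$ on a quantum computer at any inverse-polynomial accuracy.

Two questions remain. The factor $n^{o(1)}$ comes only from Propositions 4.1 and 4.2, and it would be interesting to replace it with a power of $\log n$. It is also open whether a method as simple as the Greenkhorn algorithm can attain the same number of iterations.

## A Technical Proofs

### A.1 Proof of Lemma 2.2

Let $X_{ij}$ be the total flow from row $i$ to column $j$, and let $z$ be the total flow on hub arcs. Then $c^\top x=\langle C,X\rangle+2z$. Flow conservation gives

$$\|X\mathbf 1-r\|_1+\|X^\top\mathbf 1-l\|_1\le z.$$

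Scale down the rows that exceed their marginals, and then the columns. This removes mass at most $z$ from a matrix of mass at least $1-z$. The missing mass is thus at most $2z$. The north-west corner rule restores it with fewer than $2n$ entries, at cost at most $2z$.

Finally, insert the positive entries one at a time into a forest. When an entry closes a cycle, shift mass around the cycle, in a direction that does not increase the cost, until some entry vanishes. Delete that entry. With dynamic trees [23], each insertion takes $\mathcal O(\log n)$ operations. □

### A.2 Proof of Theorem 3.7

Take the least $L\ge2$ that satisfies (1). By Lemma 3.5 and Theorem 3.6, there are $\widetilde{\mathcal O}(n)$ iterations, solver calls, refreshes, arcs, versions and links. It suffices to implement each solver call, each refresh and each of Steps 2–4 in $\widetilde{\mathcal O}(n)$ operations and space.

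*The solver.* Haeupler et al. [16] give a deterministic algorithm for digraphs with $m$ arcs and integer lengths of absolute value at most $Z$. It computes single-source distances or finds a negative cycle in time $m\log^{\mathcal O(1)}m\cdot\log(mZ)$.

Let $\omega=\frac\kappa2\min_e\lambda_e$. Apply this algorithm, with an added source, to the lengths

$$\left\lceil(\kappa\lambda_e/2+g_e)/\omega\right\rceil\ \text{ on } e,\qquad\left\lceil(\kappa\lambda_e/2-g_e)/\omega\right\rceil\ \text{ on its reversal}.$$

By Lemma 3.5, these integers are bounded by $(n/\varepsilon)^{\mathcal O(1)}$.

If there is no negative cycle, then there is none for the lengths $\kappa\lambda_e\pm g_e$, and the flow is centered. Otherwise we obtain a circulation with $g^\top y<-\frac\kappa2\|y\|_\lambda\le-20\zeta\|y\|_\lambda$. Scaling it to $g^\top y=-20\zeta^2$ gives a step. We refresh exactly the arcs with $\lambda_e|x_e-\bar x_e|>\zeta$. Each refresh accounts for more than $\zeta$ of the total movement $\sum\|y\|_\lambda\le\zeta t$, so there are at most $t$ refreshes.

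*Step 2.* All the $d_v$ are computed by dynamic programming over pairs consisting of a version and a number of remaining moves. After a refresh of $e$, one sweep through the versions in order of creation gives the probability that each trace crosses $e$. This maintains all the $\bar z_v$. We reset every pair with $d_v\ge\theta/8$ and add to $Q$ every vertex with $\bar z_v\ge\theta/8$. A reset affects no other vertex, so one round suffices.

*Step 3.* We run a breadth-first search from the current version of $v$ in each link graph, and from $v$ in each live graph. This gives exact distances and all the path sums needed to test the $n$ entries.

*Step 4.* The laws $p_i$ and $p_j$ are computed exactly by propagating mass from versions to their parents. □

### A.3 Proof of Theorem 4.4

Suppose first that no randomized or quantum subroutine fails. The run is then a valid run of Algorithm 2, so Lemma 3.5 and Theorem 3.6 apply. All graph sizes and operation counts are at most $M=nL^{\mathcal O(1)}=n^{1+o(1)}$, and the numerical data are polynomially bounded. Since $167/168<0.995$, we have $\gamma\le L$ for large $n$.

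Apply Proposition 4.1 with $\tau=20\zeta=\kappa/L$ and $\Gamma=20\zeta^2$. The data structure stores, for each arc, the change of flow since its insertion. We have $\gamma\tau\le\kappa$ and $\Gamma/\tau=\zeta$, and $t$ steps report at most $Lt$ arcs. Refreshing the reported arcs therefore gives a cycle solver.

Apply Proposition 4.2 to every link graph and live graph. We allocate all vertices in advance and keep one representative of each set of parallel arcs. We also join every vertex to an auxiliary vertex by an edge of length $n$. This makes the graphs connected and does not affect distances of size $L^{\mathcal O(1)}$, which are the only ones that matter.

These data structures and the roundings take $n^{1+o(1)}$ time in total. By Lemmas 3.4 and 3.5, Step 2 makes $n^{1+o(1)}$ resets and additions. So the routines of Lemma 4.3 are called $n^{1+o(1)}$ times and take $n^{3/2+o(1)}$ time altogether.

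The data structures are deterministic, and every call in Lemma 4.3 uses fresh randomness. Each call therefore fails with probability at most $n^{-5}$, conditionally on any earlier history without failures. A union bound gives success probability at least $1-1/n$. We stop the algorithm if it exceeds the time bound. □
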